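\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Oe}{\mathcal{O}^*_{\varepsilon}}
\newcommand{\Oh}{\widehat{\mathcal{O}}_{\varepsilon}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wk}{\rightharpoonup}
\DeclareMathOperator{\dv}{div}

\title{Optimal control problem for the Stokes system in a perforated domain:\\ A short proof of the corrected homogenization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an interior optimal control problem for the stationary Stokes system with periodic elliptic coefficients in a periodically perforated domain. The periodic fluid region is connected and Lipschitz. The holes have the size of the period and are traction free, except in the cells cut by the outer boundary. Garg and Sardar stated that the optimal solutions converge to those of an incompressible Stokes control problem. We show that this statement is false, and we give a short, self-contained proof of its corrected form. The limit system has their homogenized tensor but no divergence constraint. The control, state and adjoint state converge in the $L^2$ norm of the perforated domain, and the minimal costs converge. The pressures converge weakly once restricted to the complete cells, and an example shows that this restriction cannot be dropped in general. The proof rests on one stability estimate and one computation with correctors.
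\end{abstract}

\section{Introduction}

This article concerns the homogenization of an optimal control problem (OCP) for a Stokes system with oscillating coefficients. The fluid occupies a domain $\Oe$, obtained by removing an $\ep$-periodic family of holes of size $\ep$ from a bounded set $\cO\subset\R^n$. The holes may meet one another and the outer boundary. The control is a body force, and the cost is of $L^2$ tracking type.

The Stokes system with a condition of Fourier type on the holes was homogenized by Conca \cite{Co}. Non-homogeneous conditions were treated by Cioranescu, Donato and Ene \cite{CDE}, and then by Zaki \cite{Za} with the unfolding method. These are the closest earlier works on the state equation, and we claim no priority for the form of its limit. For oscillating coefficients without holes, see \cite{BLP,GuS}. On the physical side, Taylor \cite{Ta} observed that an incompressible liquid containing bubbles behaves like a compressible fluid.

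As for control problems in perforated domains, Kesavan and Saint Jean Paulin \cite{KS} studied elliptic equations, and Muthukumar and Nandakumaran \cite{MN} studied the Stokes system with no slip on the holes. The problem considered here is that of Garg and Sardar \cite{GS}; our citations and comments refer to their arXiv version. Their main result, \cite[Theorem 7.1]{GS}, gives the limits of the optimal control, the state, the adjoint state, the two pressures and the cost.

That theorem is false as printed, so we do not prove it literally. Our Theorem \ref{main} determines the limit of each of these quantities under the assumptions (H1)--(H3) below, which spell out the setting of \cite{GS}: a connected and mildly regular periodic fluid region, and a bounded, periodic, elliptic matrix. It makes three corrections, and Proposition \ref{false} shows that each is needed.
\begin{enumerate}[label=(\roman*)]
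\item The limit system has no divergence constraint, because a traction-free hole can change its volume. The formulas of \cite{GS} for the limit pressures survive, with minus the mean normal stress in place of the Lagrange multiplier.
\item The zero extensions of the velocities converge weakly in $L^2$, not in $H^1_0$. Weak convergence in $H^1_0$ holds for their local averages.
\item The pressures are restricted to the complete cells. The unrestricted pressures have the same limits exactly when they are bounded in $L^2$, which can fail.
\end{enumerate}
For the control and the velocities we also obtain strong convergence on $\Oe$.

The argument in \cite{GS} imports three results on perforated domains: a uniform Poincar\'e inequality, a uniform right inverse of the divergence, and the compactness theorem for unfolding. It then extracts subsequences, derives and decouples two-scale systems, and treats the cost separately. We import only textbook facts on fixed domains. We insert a corrected smooth field into the system and estimate the residual. This yields the limits of velocity and pressure together, and the control problem then follows from one inequality. No unfolding theory, two-scale system or extension operator is needed.

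The ingredients have classical origins. Comparison with a corrected smooth field goes back to \cite{BLP}, and is developed for perforated domains in \cite{OSY}. Cell averages replace extension operators in \cite{AM}, and are interpolated in \cite{CDDGZ}. Solving the divergence equation after filling the hole is a standard device. Our contributions are the short assembly of these ideas and the corrections above.

Section \ref{s2} fixes the geometry and the notation, and Section \ref{s3} states the OCP. The uniform estimates are proved in Section \ref{s4}. Sections \ref{s5} and \ref{s6} introduce the correctors and the limit OCP. Section \ref{s7} contains the convergence theorem and the counterexamples.

\section{Domain description and Notation}\label{s2}

\subsection{Domain description}

Let $n\ge2$. A basis $b_1,\dots,b_n$ of $\R^n$ generates a lattice $\mathcal T$ and an open cell $W=\{\sum t_ib_i: 0<t_i<1\}$. Given a compact hole $Y\subset\overline W$, put
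\[
E=\R^n\setminus\bigcup_{\zeta\in\mathcal T}(\zeta+Y),\qquad W^*=W\setminus Y,\qquad \Theta=\frac{|W^*|}{|W|}.
\]
Write $\|\cdot\|_F$ for the norm of $L^2(F)$ and $\M_F$ for the mean over $F$. We call a bounded connected open set $D$ a \emph{Poincar\'e domain} if, for each $F\subset D$ of positive measure,
\begin{equation}\label{PW}
\|w-\M_F(w)\|_D\le C(D,F)\,\|\nabla w\|_D\qquad\text{for all } w\in H^1(D).
\end{equation}
Bounded Lipschitz domains have this property. It suffices to check \eqref{PW} for one set $F$. Taking $F$ to be the intersection, we see that the union of two overlapping Poincar\'e domains is again one. We assume:
\begin{itemize}
\item[(H1)] $0<\Theta<1$, the set $E$ is connected, and $W^*$ is covered by finitely many Poincar\'e domains contained in $E$.
\item[(H2)] $\cO$ is a nonempty bounded open set equal to the interior of its closure.
\end{itemize}
The covering in (H1) exists if $E$ or $W^*$ is Lipschitz, and (H2) holds for every bounded Lipschitz domain. Connectedness is tacit in \cite{GS}, being needed for the results quoted there from \cite{AM,CDDGZ}. So is $\Theta<1$, since without a hole the cell problem of \cite{GS} is not solvable for all indices.

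Let $\ep\in(0,1]$ run through a sequence tending to zero, and set
\[
\Oe=\cO\cap\ep E,\qquad
\mathcal Z_\ep=\{\zeta\in\mathcal T:\ep(\zeta+W)\subset\cO\},\qquad
\Oh=\operatorname{int}\bigcup_{\zeta\in\mathcal Z_\ep}\ep(\zeta+\overline W).
\]
The cells indexed by $\mathcal Z_\ep$ are the \emph{complete cells}. We have $\Oh\subset\cO$, and each compact subset of $\cO$ lies in $\Oh$ for small $\ep$. The boundary of $\Oe$ splits into
\[
\Gamma_1^\ep=\partial\Oe\cap\Oh,\qquad \Gamma_0^\ep=\partial\Oe\setminus\Oh .
\]
Thus $\Gamma_1^\ep$ bounds the holes inside $\Oh$, while $\Gamma_0^\ep$ comes from the outer boundary and the remaining holes.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|_\ep=\|\cdot\|_{\Oe}$ and $\M=\M_{W^*}$. Spaces of scalar and vector functions are written alike.
\item $\widetilde w$ is the extension by zero of a function $w$ on $\Oe$.
\item $g^\ep(x)=g(x/\ep)$ for a periodic function $g$. Periodic always means $\mathcal T$-periodic.
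\item $(\nabla w)_{\alpha i}=\partial_\alpha w_i$ and $(a\otimes b)_{\alpha i}=a_\alpha b_i$. For matrices, $\xi:\lambda=\sum\xi_{\alpha i}\lambda_{\alpha i}$ and $(\dv\xi)_i=\sum_\alpha\partial_\alpha\xi_{\alpha i}$. The identity matrix is $I$.
\item $T^*_\ep(w)(x,y)=w(\ep\zeta+\ep y)$ for $x\in\ep(\zeta+W)$, $\zeta\in\mathcal Z_\ep$, $y\in W^*$, and $T^*_\ep(w)=0$ elsewhere in $\cO\times W^*$. This unfolding operator is needed only to state \eqref{cA}.
\item $C$ depends only on $W$, $Y$, $\cO$ and the matrix $A$ below.
\end{itemize}

\subsection{Standard facts}
Besides \eqref{PW}, we use the following results. For (F3) and (F4), see \cite[Chapter I, \S2 and \S4]{GR}.
\begin{itemize}
\item[(F1)] Poincar\'e's inequality holds in $H^1_0(\cO)$. The embeddings $H^1_0(\cO)\subset L^2(\cO)\subset H^{-1}(\cO)$ are compact.
\item[(F2)] If $g\in L^2_{\rm loc}(\R^n)$ is periodic, then $g^\ep\wk\M_W(g)$ in $L^2(\cO)$. For bounded $g$, the convergence is weak-$*$ in $L^\infty(\cO)$.
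\item[(F3)] On a bounded Lipschitz domain $U$, each $g\in L^2(U)$ of mean zero equals $\dv\psi$ for some $\psi\in H^1_0(U)$ with $\|\nabla\psi\|_U\le C(U)\|g\|_U$.
\item[(F4)] Let $X,Q$ be Hilbert spaces, $a$ a bounded coercive bilinear form on $X$, and $L:X\to Q$ a bounded linear surjection. For $\ell\in X'$ and $g\in Q$ there is a unique $(u,p)\in X\times Q$ with $Lu=g$ and $a(u,w)-(p,Lw)=\ell(w)$ for all $w\in X$. It depends linearly and continuously on $(\ell,g)$.
\end{itemize}
Applying (F2) to the indicator of $E$, we get for $f\in L^2(\cO)$
\begin{equation}\label{sw}
\|f_\ep-f\|_\ep\to0\quad\Longrightarrow\quad \widetilde{f_\ep}\wk\Theta f\ \text{ in }L^2(\cO)\quad\text{and}\quad\|f_\ep\|_\ep^2\to\Theta\|f\|_\cO^2 .
\end{equation}

\section{Problem description and Optimality condition}\label{s3}

The data satisfy:
\begin{itemize}
\item[(H3)] $\tau>0$ and $u_d\in L^2(\cO)$. The matrix $A\in L^\infty(\R^n)$ is periodic, and $A(y)s\cdot s\ge m_1|s|^2$ for some $m_1>0$, almost all $y$ and all $s\in\R^n$. It need not be symmetric.
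\end{itemize}
The OCP is to minimize
\begin{equation}\label{OCPe}
J_\ep(\theta)=\frac12\|u_\ep-u_d\|_\ep^2+\frac\tau2\|\theta\|_\ep^2,\qquad\theta\in L^2(\Oe),
\end{equation}
where
\begin{equation}\label{stokes}
\left\{
\begin{aligned}
-\dv(A^\ep\nabla u_\ep)+\nabla p_\ep=\theta,\quad \dv u_\ep&=0&&\text{in }\Oe,\\
\eta_\ep\cdot A^\ep\nabla u_\ep-p_\ep\eta_\ep&=0&&\text{on }\Gamma_1^\ep,\\
u_\ep&=0&&\text{on }\Gamma_0^\ep,
\end{aligned}\right.
\end{equation}
and $\eta_\ep$ is the outer normal.

Let $V_\ep$ be the closure in $H^1(\Oe)$ of the vector fields that vanish near $\Gamma^\ep_0$. It contains the restrictions of the fields in $H^1_0(\Oh)$. For $w\in V_\ep$, the field $\widetilde w$ is of class $H^1$, with gradient $\widetilde{\nabla w}$, on any open set disjoint from $\Gamma_1^\ep$. This is clear if $w$ vanishes near $\Gamma_0^\ep$, and it passes to the closure. In particular,
\begin{equation}\label{zero}
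\widetilde w\in H^1(\ep E),\qquad\text{and}\qquad \widetilde w\in H^1(\ep(\zeta+W))\quad\text{for }\zeta\in\mathcal T\setminus\mathcal Z_\ep .
\end{equation}

A weak solution of \eqref{stokes} is a pair $(u_\ep,p_\ep)\in V_\ep\times L^2(\Oe)$ with $\dv u_\ep=0$ and
\begin{equation}\label{full}
\int_{\Oe}(A^\ep\nabla u_\ep-p_\ep I):\nabla w=\int_{\Oe}\theta\cdot w\qquad\text{for all }w\in V_\ep .
\end{equation}
We call $p_\ep$ a \emph{full pressure}. The outer boundary may create cusps or closed pockets in the cut cells, so we do not presuppose that a full pressure exists or is unique. Put
\[
Q_\ep=\{r\in L^2(\Oe): r=0\text{ outside }\Oh\},\qquad X_\ep=\{w\in V_\ep:\dv w\in Q_\ep\},
\]
and seek $(u_\ep,p^\circ_\ep)\in X_\ep\times Q_\ep$ with $\dv u_\ep=0$ and
\begin{equation}\label{weak}
\int_{\Oe}(A^\ep\nabla u_\ep-p^\circ_\ep I):\nabla w=\int_{\Oe}\theta\cdot w\qquad\text{for all }w\in X_\ep .
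\end{equation}
This problem is always well posed, by Theorem \ref{stab} below. Any solution of \eqref{full} solves \eqref{weak}, with the same velocity and with $p_\ep^\circ=\mathbf 1_{\Oh}p_\ep$. Our results therefore apply to the weak solutions of \cite{GS}.

Define $S_\ep\theta=u_\ep$ by \eqref{weak}. The adjoint $S_\ep^*$ in $L^2(\Oe)$ is the solution operator of the same problem with $A^t$ in place of $A$, as one sees by testing each problem with the solution of the other. The functional $J_\ep$ is quadratic, continuous, coercive and strictly convex. Hence it has a unique minimizer $\bar\theta_\ep$, characterized as in \cite{Li} by $J_\ep'(\bar\theta_\ep)=0$, that is,
\begin{equation}\label{opte}
\bar u_\ep=S_\ep\bar\theta_\ep,\qquad \bar v_\ep=S_\ep^*(\bar u_\ep-u_d),\qquad \bar\theta_\ep=-\frac1\tau\bar v_\ep .
\end{equation}
Let $\bar p_\ep^\circ,\bar q_\ep^\circ\in Q_\ep$ be the pressures that accompany the state $\bar u_\ep$ and the adjoint state $\bar v_\ep$. Corresponding full pressures are denoted by $\bar p_\ep,\bar q_\ep$.

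\section{A priori estimates}\label{s4}

Let $N=\{\sum t_ib_i:t_i\in\{-1,0,1\}\}$. Using (H1), cover $N+W^*$ by finitely many Poincar\'e domains in $E$, and join them by finite chains of balls in $E$. The union is a Poincar\'e domain $D$ with
\[
N+W^*\subset D\subset E .
\]

\begin{lem}\label{avg}
For each $w\in V_\ep$ there is $w^\sharp\in C_c^\infty(\cO)$ with
\[
\|\nabla w^\sharp\|_\cO\le C\|\nabla w\|_\ep,\qquad\|w-w^\sharp\|_\ep\le C\ep\|\nabla w\|_\ep .
\]
Consequently $\|w\|_\ep\le C\|\nabla w\|_\ep$.
\end{lem}

\begin{proof}
Put $z(y)=\widetilde w(\ep y)$ and $d_\zeta=\|\nabla z\|_{\zeta+D}$. Since $D$ is bounded, $\sum_\zeta d_\zeta^2\le C\|\nabla z\|_E^2$. Let $c_\zeta=\M_{\zeta+W^*}(z)$ if $\zeta+N\subset\mathcal Z_\ep$, and $c_\zeta=0$ otherwise. Then
\begin{equation}\label{loc}
\|z-c_\zeta\|_{\zeta+D}\le Cd_\zeta\qquad\text{for all }\zeta\in\mathcal T .
\end{equation}
In the first case this is \eqref{PW}. In the second, pick $\mu\in(\zeta+N)\setminus\mathcal Z_\ep$. By \eqref{zero}, $z$ belongs to $H^1(\mu+W)$, and it vanishes on the hole of that cell. Thus \eqref{PW} on $\mu+W$ gives $\|z\|_{\mu+W^*}\le Cd_\zeta$. Now \eqref{PW} on $\zeta+D$, with $F=\mu+W^*$, gives \eqref{loc}.

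If $\mu\in\zeta+N$, both $\zeta+D$ and $\mu+D$ contain $\zeta+W^*$. So \eqref{loc} implies $|c_\mu-c_\zeta|\le C(d_\mu+d_\zeta)$. Mollifying $\mathbf 1_W$, we get a smooth $\rho$, supported in the interior of $N+\overline W$, with $\sum_{\mu\in\mathcal T}\rho(\cdot-\mu)=1$. Set $z^\sharp=\sum_\mu c_\mu\rho(\cdot-\mu)$. On $\zeta+W$ we have
\[
z^\sharp-c_\zeta=\sum_{\mu\in\zeta+N}(c_\mu-c_\zeta)\rho(\cdot-\mu),
\]
and therefore
\[
\|\nabla z^\sharp\|_{\zeta+W}+\|z-z^\sharp\|_{\zeta+W^*}\le C\sum_{\mu\in\zeta+N}d_\mu .
\]
Squaring, summing over $\zeta$ and rescaling gives both bounds for $w^\sharp(x)=z^\sharp(x/\ep)$. By the choice of the $c_\zeta$, the support of $w^\sharp$ lies in $\Oh$. The last assertion follows from Poincar\'e's inequality for $w^\sharp$.
\end{proof}

\begin{lem}\label{div}
Each $g\in L^2(W^*)$ agrees on $W^*$ with $\dv\psi$ for some $\psi\in H^1_0(W)$ with $\|\nabla\psi\|_W\le C\|g\|_{W^*}$. Each $r\in Q_\ep$ equals $\dv w$ for some $w\in X_\ep$ with $\|\nabla w\|_\ep\le C\|r\|_\ep$.
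\end{lem}

\begin{proof}
Extend $g$ to the hole by the constant $-|Y|^{-1}\int_{W^*}g$, and apply (F3) on $W$. For the second assertion, let $\psi_\zeta$ be the field so obtained from $g(y)=r(\ep\zeta+\ep y)$, $\zeta\in\mathcal Z_\ep$. Take $w(x)=\ep\psi_\zeta(x/\ep-\zeta)$ on each complete cell, and $w=0$ elsewhere.
\end{proof}

\begin{thm}\label{stab}
Under (H1)--(H3), problem \eqref{weak} has a unique solution. Moreover, let $(z,r)\in X_\ep\times Q_\ep$ and $R\ge0$ satisfy
\[
\Big|\int_{\Oe}(A^\ep\nabla z-rI):\nabla w\Big|\le R\,\|\nabla w\|_\ep\qquad\text{for all }w\in X_\ep .
\]
Then
\begin{equation}\label{est}
\|z\|_\ep+\|\nabla z\|_\ep+\|r\|_\ep\le C\big(R+\|\dv z\|_\ep\big).
\end{equation}
In particular, $\|\nabla S_\ep\theta\|_\ep\le C\|\theta\|_\ep$.
\end{thm}

\begin{proof}
The two lemmas give the coercivity and surjectivity required in (F4). Testing with the field $w$ of Lemma \ref{div}, and then with $w=z$, gives
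\[
\|r\|_\ep\le C(\|\nabla z\|_\ep+R),\qquad m_1\|\nabla z\|_\ep^2\le R\|\nabla z\|_\ep+\|r\|_\ep\|\dv z\|_\ep .
\]
Insert the first inequality into the second, and use Young's inequality and Lemma \ref{avg}. For the solution of \eqref{weak}, one may take $R=C\|\theta\|_\ep$.
\end{proof}

\section{Correctors in the perforated cell}\label{s5}

Let $H_{\rm per}$ be the space of periodic fields $\psi\in H^1_{\rm loc}(E)$ with $\psi,\nabla\psi\in L^2(W^*)$. For $\xi\in\R^{n\times n}$, the cell problem asks for $(\chi_\xi,\Pi_\xi)\in H_{\rm per}\times L^2(W^*)$ with $\M(\chi_\xi)=0$ such that
\[
G_\xi=\xi-\nabla\chi_\xi\qquad\text{and}\qquad\Sigma_\xi=AG_\xi-\Pi_\xi I
\]
satisfy
\begin{equation}\label{cell}
G_\xi:I=0,\qquad \int_{W^*}\Sigma_\xi:\nabla\psi=0\quad\text{for all }\psi\in H_{\rm per}.
\end{equation}
By (F4), it has a unique solution, linear in $\xi$. Indeed, coercivity on fields of mean zero follows from \eqref{PW} on $D$ and periodicity, and the divergence is onto $L^2(W^*)$ by Lemma \ref{div}. We regard all these functions as periodic on $E$. Testing \eqref{cell} with $\sum_\zeta\psi(\cdot+\zeta)$ gives
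\begin{equation}\label{free}
\int_E\Sigma_\xi:\nabla\psi=0\qquad\text{for all }\psi\in H^1(E)\text{ with bounded support}.
\end{equation}

Define linear maps $A_0$ and $B$ on matrices by
\[
A_0\xi=\M(AG_\xi),\qquad B\xi:\lambda=\M(AG_\xi:G_\lambda).
\]
A prime marks the same objects built from $A^t$. These are the cell problems and tensors of \cite[Section 6]{GS}, where $A_0'$ is written $A_0^t$.\footnote{The entries are $b^{\alpha\beta}_{ij}=B(e_\beta\otimes e_j):(e_\alpha\otimes e_i)$. We read the field $P_j^\beta$ of \cite{GS} as $y_\beta e_j$, as its pairing there with $\partial u_j/\partial x_\beta$ requires. The counterexamples below do not depend on this convention.}

\begin{lem}\label{tensor}
The map $B$ is positive definite, $B'$ is its transpose $B^t$, and
\begin{equation}\label{means}
\M(\Sigma_\xi)=B\xi,\qquad \M(\Pi_\xi)=\frac1n(A_0-B)\xi:I .
\end{equation}
\end{lem}

\begin{proof}
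Let $K$ be $G_\lambda$ or $G'_\lambda$. It is trace free and differs from $\lambda$ by the gradient of a periodic field, so
\[
\M(AG_\xi:K)=\M(\Sigma_\xi:K)=\M(\Sigma_\xi):\lambda .
\]
The choice $K=G_\lambda$ gives $B\xi=\M(\Sigma_\xi)=A_0\xi-\M(\Pi_\xi)I$, and taking traces completes \eqref{means}. The choice $K=G_\lambda'$, together with the same identity for $A^t$, gives
\[
B\xi:\lambda=\M(AG_\xi:G'_\lambda)=\M(A^tG'_\lambda:G_\xi)=B'\lambda:\xi .
\]
Finally, $B\xi:\xi\ge m_1\M(|G_\xi|^2)$. If $G_\xi=0$, then $\xi^ty-\chi_\xi(y)$ is constant on the connected set $E$. Periodicity forces $\xi^tb_i=0$ for every $i$, so $\xi=0$.
\end{proof}

\section{Limit optimal control problem}\label{s6}

The limit OCP is to minimize
\begin{equation}\label{OCP}
J(\theta)=\frac\Theta2\|u-u_d\|_\cO^2+\frac{\tau\Theta}2\|\theta\|_\cO^2,\qquad\theta\in L^2(\cO),
\end{equation}
where $u=S\theta$ solves
\begin{equation}\label{limit}
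-\dv(B\nabla u)=\theta\quad\text{in }\cO,\qquad u\in H^1_0(\cO).
\end{equation}
By Lemma \ref{tensor} and the Lax--Milgram theorem, $S$ is well defined, and $S^*$ is the solution operator for $B^t=B'$. As in Section \ref{s3}, the unique minimizer $\bar\theta$ is characterized by
\begin{equation}\label{opt}
\bar u=S\bar\theta,\qquad\bar v=S^*(\bar u-u_d),\qquad\bar\theta=-\frac1\tau\bar v .
\end{equation}
System \eqref{limit} has no constraint, hence no Lagrange multiplier. We define the macroscopic pressures as minus the mean normal stresses:
\begin{equation}\label{pq}
\bar p=-\frac1nB\nabla\bar u:I,\qquad\bar q=-\frac1nB^t\nabla\bar v:I .
\end{equation}
For comparison, the limit OCP of \cite{GS} has the cost \eqref{OCP} and the state equation
\begin{equation}\label{wrong}
-\dv(B\nabla u)+\nabla p=\theta,\quad\dv u=0\quad\text{in }\cO,\qquad u\in H^1_0(\cO).
\end{equation}

\section{Convergence results}\label{s7}

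\subsection{The convergence theorem}

\begin{thm}\label{main}
Assume (H1)--(H3). Let $(\bar\theta_\ep,\bar u_\ep,\bar v_\ep)$ and $(\bar\theta,\bar u,\bar v)$ solve \eqref{opte} and \eqref{opt}, and define $\bar p,\bar q$ by \eqref{pq}. Then, along the whole sequence,
\begin{equation}\label{strong}
\|\bar\theta_\ep-\bar\theta\|_\ep+\|\bar u_\ep-\bar u\|_\ep+\|\bar v_\ep-\bar v\|_\ep\to0,
\end{equation}
and, with $\sharp$ as in Lemma \ref{avg},
\begin{subequations}
\begin{align}
T_\ep^*(A^\ep)&\to A&&\text{in }L^2(\cO\times W^*),\label{cA}\\
\big(\widetilde{\bar\theta_\ep},\widetilde{\bar u_\ep},\widetilde{\bar v_\ep}\big)&\wk\Theta\,(\bar\theta,\bar u,\bar v)&&\text{in }L^2(\cO),\label{cL}\\
(\bar u_\ep^\sharp,\bar v_\ep^\sharp)&\wk(\bar u,\bar v)&&\text{in }H^1_0(\cO),\label{cH}\\
\widetilde{\bar p^\circ_\ep}&\wk\frac\Theta nA_0\nabla\bar u:I+\Theta\bar p&&\text{in }L^2(\cO),\label{cp}\\
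\widetilde{\bar q^\circ_\ep}&\wk\frac\Theta nA_0'\nabla\bar v:I+\Theta\bar q&&\text{in }L^2(\cO).\label{cq}
\end{align}
\end{subequations}
The minimal costs converge:
\begin{equation}\label{cJ}
J_\ep(\bar\theta_\ep)\to J(\bar\theta).
\end{equation}
A sequence of full pressures $\bar p_\ep$ (or $\bar q_\ep$) may replace $\bar p^\circ_\ep$ in \eqref{cp} (or $\bar q^\circ_\ep$ in \eqref{cq}) if and only if its $L^2(\Oe)$ norms are bounded.
\end{thm}

\begin{proof}
\textbf{Step 1 (the state equation).} Let $f\in L^2(\cO)$ and $\|f_\ep-f\|_\ep\to0$. Let $(u_\ep,p^\circ_\ep)$ solve \eqref{weak} with force $f_\ep$, and let $u=Sf$. We claim that
\begin{equation}\label{claim}
\|u_\ep-u\|_\ep\to0,\qquad\widetilde{p_\ep^\circ}\wk\frac\Theta n(A_0-B)\nabla u:I\quad\text{in }L^2(\cO).
\end{equation}

Fix a vector field $\varphi\in C_c^\infty(\cO)$. Write $\nabla\varphi=\sum_k\gamma_k\xi_k$, where $(\xi_k)$ is the standard basis of $\R^{n\times n}$ and $\gamma_k\in C_c^\infty(\cO)$. Abbreviate $\chi_{\xi_k}$ to $\chi_k$, and likewise for $\Pi$, $G$ and $\Sigma$. On $\Oe$ define
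\[
\Phi_\ep=\varphi-\ep\sum_k\gamma_k\chi_k^\ep,\qquad\pi_\ep=\sum_k\gamma_k\Pi_k^\ep .
\]
For small $\ep$ the support of $\varphi$ lies in $\Oh$, so $(\Phi_\ep,\pi_\ep)\in X_\ep\times Q_\ep$. We have
\[
\nabla\Phi_\ep=\sum_k\gamma_kG_k^\ep-\ep\sum_k\nabla\gamma_k\otimes\chi_k^\ep .
\]
The $\chi_k^\ep$ are bounded in $L^2(\Oe)$ and the $G_k$ are trace free. Hence
\begin{equation}\label{approx}
\Phi_\ep=\varphi+O(\ep),\qquad\dv\Phi_\ep=O(\ep),\qquad A^\ep\nabla\Phi_\ep-\pi_\ep I=\sum_k\gamma_k\Sigma_k^\ep+O(\ep)
\end{equation}
in $L^2(\Oe)$. The constants in $O(\ep)$ may depend on $\varphi$, whereas $C$ does not.

Put $z_\ep=u_\ep-\Phi_\ep$ and $r_\ep=p_\ep^\circ-\pi_\ep$, and let $w\in X_\ep$. By \eqref{zero} and \eqref{free}, we have $\int_{\Oe}\Sigma_k^\ep:\nabla(\gamma_kw)=0$. Together with \eqref{weak} and \eqref{approx}, this gives
\begin{equation}\label{res}
\int_{\Oe}(A^\ep\nabla z_\ep-r_\ep I):\nabla w=\int_{\Oe}g_\ep\cdot w+O(\ep)\|\nabla w\|_\ep,\qquad g_\ep=f_\ep+\sum_k(\Sigma_k^\ep)^t\nabla\gamma_k .
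\end{equation}
Splitting $w=w^\sharp+(w-w^\sharp)$ and using Lemma \ref{avg}, we find
\[
\Big|\int_{\Oe}g_\ep\cdot w\Big|\le C\big(\|\widetilde{g_\ep}\|_{H^{-1}(\cO)}+\ep\|g_\ep\|_\ep\big)\|\nabla w\|_\ep .
\]
By \eqref{sw}, (F2) and \eqref{means},
\[
\widetilde{g_\ep}\wk\Theta\big(f+\dv(B\nabla\varphi)\big)=\Theta\dv\big(B\nabla(\varphi-u)\big)\quad\text{in }L^2(\cO).
\]
Thus $\|g_\ep\|_\ep$ is bounded, and by (F1) the convergence is strong in $H^{-1}(\cO)$. Since $\dv z_\ep=O(\ep)$, Theorem \ref{stab} applied to \eqref{res} yields
\begin{equation}\label{key}
\limsup_{\ep\to0}\big(\|u_\ep-\Phi_\ep\|_\ep+\|p_\ep^\circ-\pi_\ep\|_\ep\big)\le C\|\nabla(u-\varphi)\|_\cO .
\end{equation}

Now $\|\Phi_\ep-\varphi\|_\ep\to0$, and $\widetilde{\pi_\ep}\wk\frac\Theta n(A_0-B)\nabla\varphi:I$ by (F2) and \eqref{means}. So for each $h\in L^2(\cO)$ with $\|h\|_\cO\le1$,
\[
\limsup_{\ep\to0}\Big(\|u_\ep-u\|_\ep+\Big|\int_\cO\Big(\widetilde{p_\ep^\circ}-\frac\Theta n(A_0-B)\nabla u:I\Big)h\Big|\Big)\le C\|\nabla(u-\varphi)\|_\cO .
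\]
Letting $\varphi\to u$ in $H^1_0(\cO)$ proves \eqref{claim}. As $A^t$ also satisfies (H3), the claim holds equally for $S_\ep^*$ and $S^*$, with $A_0'$ and $B^t$.

\medskip\noindent
\textbf{Step 2 (the control problem).} By \eqref{opte} and \eqref{opt}, on $\Oe$ we have
\[
(\tau+S_\ep^*S_\ep)(\bar\theta_\ep-\bar\theta)=\bar v-S_\ep^*(S_\ep\bar\theta-u_d).
\]
Since $S_\ep^*S_\ep\ge0$, it follows that
\[
\tau\|\bar\theta_\ep-\bar\theta\|_\ep\le\|\bar v-S_\ep^*(S_\ep\bar\theta-u_d)\|_\ep .
\]
The right side tends to zero by Step 1, applied first to $S_\ep$ and then to $S_\ep^*$. We may therefore apply Step 1 with the force $\bar\theta_\ep$, and then its adjoint form with the force $\bar u_\ep-u_d$. This proves \eqref{strong}, \eqref{cp} and \eqref{cq}. By \eqref{sw}, both \eqref{cL} and \eqref{cJ} follow from \eqref{strong}.

\medskip\noindent
\textbf{Step 3 (the remaining assertions).} Almost everywhere, $T_\ep^*(A^\ep)(x,y)=\mathbf 1_{\Oh}(x)A(y)$. Dominated convergence gives \eqref{cA}.

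By Theorem \ref{stab} and Lemma \ref{avg}, $\bar u_\ep^\sharp$ is bounded in $H^1_0(\cO)$, and $\|\bar u_\ep^\sharp-\bar u\|_\ep\to0$. Any weak cluster point $U$ is a strong one in $L^2(\cO)$, so \eqref{sw} gives $\Theta\|U-\bar u\|_\cO^2=0$. The same holds for $\bar v_\ep^\sharp$, and \eqref{cH} follows.

Finally, $\bar p_\ep-\bar p^\circ_\ep$ vanishes on $\Oh\cap\Oe$, and the sets $\Oh$ exhaust $\cO$. If this difference is bounded in $L^2$, its zero extension therefore tends weakly to zero. Conversely, weakly convergent sequences are bounded. The same applies to $\bar q_\ep$.
\end{proof}

When $\Oh=\cO$, the pressures in \eqref{cp} and \eqref{cq} are already the full ones. More generally, suppose that the geometry is such that $\dv:V_\ep\to L^2(\Oe)$ has uniformly bounded right inverses, as \cite[Lemma 4.2]{GS} asserts. Testing \eqref{full} with a preimage of the pressure then bounds it, so the full pressures converge as well.

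\subsection{Necessity of the corrections}

\begin{prop}\label{false}
Assume (H1)--(H3).
\begin{enumerate}[label=(\roman*)]
\item Let $u_d=\nabla\phi$ with $0\ne\phi\in C_c^\infty(\cO)$. The OCP governed by \eqref{wrong} has zero optimal control, state and adjoint state, and its minimum is $\frac\Theta2\|u_d\|_\cO^2$. However, the three limits in \eqref{cL} are nonzero, and $\lim J_\ep(\bar\theta_\ep)<\frac\Theta2\|u_d\|_\cO^2$.
\item If $u_d\neq0$, neither $\widetilde{\bar u_\ep}$ nor $\widetilde{\bar v_\ep}$ converges weakly in $H^1_0(\cO)$.
\item There are a polygonal hole, a sequence $\ep\to0$ and a target $u_d\in L^2(\cO)$, with $\cO=(0,1)^2$, such that each $\Oe$ is a connected Lipschitz domain, the full pressures exist and are unique, and $\|\bar q_\ep\|_\ep$ is unbounded.
\end{enumerate}
\end{prop}

\begin{proof}
The operators $S$ and $S^*$ are injective. By \eqref{opt}, if one of $\bar\theta,\bar u,\bar v$ vanishes, then all do, and $u_d=0$. So for $u_d\ne0$ all three are nonzero, and $J(\bar\theta)<J(0)=\frac\Theta2\|u_d\|_\cO^2$.

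(i) Every solution $u$ of \eqref{wrong} is orthogonal to $\nabla\phi$. Its cost is thus $\frac\Theta2(\|u\|_\cO^2+\|u_d\|_\cO^2+\tau\|\theta\|_\cO^2)$, which is least exactly at $\theta=0$. The state and the adjoint state $-\tau\theta$ then vanish. The remaining assertions follow from Theorem \ref{main} and the preceding paragraph.

(ii) Weak convergence in $H^1_0(\cO)$ would give $\|\bar u_\ep\|_\ep^2\to\Theta^2\|\bar u\|_\cO^2$, by (F1) and \eqref{cL}. By \eqref{strong} and \eqref{sw}, the limit is $\Theta\|\bar u\|_\cO^2$. These differ, because $0<\Theta<1$ and $\bar u\neq0$. The argument for $\bar v_\ep$ is identical.

(iii) Take $W=\cO=(0,1)^2$ and the U-shaped hole
\[
Y=\big[\tfrac15,\tfrac45\big]^2\setminus\Big(\big(\tfrac25,\tfrac35\big)\times\big(\tfrac25,\tfrac45\big]\Big).
\]
For integers $j\ge2$, let $\delta=j^{-3}$ and $1/\ep=j+\frac45+\delta$. No hole touches $\partial\cO$, so $\Oe$ is connected and Lipschitz. The range of $\dv:V_\ep\to L^2(\Oe)$ contains all functions of mean zero, by (F3), and one of nonzero mean, by Lemma \ref{div}. Hence (F4) applies to \eqref{full}. The full pressures exist and are unique, and $u_d\mapsto\bar q_\ep$ is a bounded linear map for each $\ep$.

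Consider the cut cell with index $\zeta=(0,j)$, in the coordinates $y=x/\ep-\zeta$. The outer boundary passes at height $y_2=\frac45+\delta$. The inside of the U is thus joined to the rest of the fluid only by two channels of length $\frac15$ and width $\delta$. At the fluid points of this cell with $y_2>\frac25$, put
\[
h=\max\big\{0,\min\{1,\,5y_1-1,\,4-5y_1\}\big\},
\]
and put $h=0$ in the rest of $\Oe$. Then $h\in H^1(\Oe)$, it equals $1$ inside the U, and its gradient is supported in the two channels. In the original variables,
\[
\|h\|_\ep^2\ge\tfrac2{25}\ep^2,\qquad\|\nabla h\|_\ep^2=10\,\delta .
\]
Since $h$ vanishes near $\Gamma_1^\ep$, we have $\int_{\Oe}\nabla h\cdot w=-\int_{\Oe}h\dv w$ for all $w\in V_\ep$. For the target $u_d=-\widetilde{\nabla h}$, the optimality system is therefore solved by $\bar\theta_\ep=\bar u_\ep=\bar v_\ep=0$ and $\bar q_\ep=h$. So the squared norm of the map $u_d\mapsto\bar q_\ep$ is at least $\ep^2/(125\,\delta)$, which tends to infinity with $j$. The uniform boundedness principle provides a single $u_d\in L^2(\cO)$ for which $\|\bar q_\ep\|_\ep$ is unbounded.
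\end{proof}

Part (iii) also shows that \cite[Lemma 4.2]{GS} fails in this geometry. The error behind (i) occurs at the end of Step 1 in the proof of \cite[Theorem 7.1]{GS}. There $\int_{W^*}\dv_y\hat u$ is discarded because the corrector $\hat u$ is periodic. Periodicity cancels the flux through the faces of the cell, but not the flux through the boundary of the hole. Indeed, \eqref{cell} gives $\int_{W^*}\dv\chi_\xi=|W^*|\,\xi:I$.

\section{Conclusions}

Under (H1)--(H3), the OCP \eqref{OCPe} with traction-free holes converges to the OCP \eqref{OCP}, whose state equation is the unconstrained elliptic system \eqref{limit}. The limits of the control, the velocities, the pressures on the complete cells and the cost all follow from the stability estimate \eqref{est} and the residual identity \eqref{res}. The incompressibility of the limit, the $H^1_0$ convergence of the zero extensions, and the unconditional convergence of the full pressures, all stated in \cite{GS}, do not hold in general.

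\end{document}
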